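# A Finite-Sample Guarantee from Dropping a Little Data: When Can a Standard Error Be Trusted?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what follows when an estimate is insensitive to the removal of a few observations. We consider any real-valued estimator computed from $N$ independent observations, with any influence scores that sum to zero. We widen the usual Wald interval by two amounts that depend only on the observed sample: the Approximate Maximum Influence Perturbation of Broderick, Giordano and Meager, and the worst error of the linear approximation behind it. When on the order of $N^{1/3}\log N$ points are dropped for the first and $N^{2/3}$ for the second, the interval covers a nonrandom center with at least its nominal Gaussian probability, up to $O(N^{-1/6}\log N)$ with an absolute constant. No model, moment condition or smoothness is assumed. The center is an approximate median of the estimator and need not be the parameter of interest. If roughly a further fraction $\alpha$ is dropped, one center serves any family of populations within total variation distance $\alpha$ of one another. For linear and instrumental variables regression the widening has a closed-form bound. It is asymptotically negligible for least squares with nondegenerate sub-Gaussian data and up to $N^{1-\gamma}$ regressors, for any fixed $\gamma>0$.

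## 1 Introduction

A standard error is computed from one sample, but it makes a claim about other samples. The usual justification assumes that the population has enough moments and that the estimator is close to linear on most datasets the population could produce. The researcher has seen one of those datasets and cannot check either assumption.

Broderick, Giordano and Meager (2020), henceforth BGM, proposed a check that uses only the data at hand. They linearize the estimator in the observation weights and report the largest predicted change from dropping a fraction $\alpha$ of the sample. This is the Approximate Maximum Influence Perturbation (AMIP). They argue that a conclusion which fails the check is hard to extrapolate to similar populations, and they show that the check measures something that standard errors do not. They leave open what a conclusion gains by passing.

In this paper we show that the ingredients of their check are enough to justify the standard error itself. Consider the interval

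$$\text{estimate}\ \pm\ \big(z\times\text{standard error}\ +\ \text{AMIP}\ +\ \text{worst error of the linear approximation}\big),$$

where the last term is a maximum over subsamples of the observed data. For every estimator and every distribution of independent observations, this interval covers a fixed center with probability at least $2\Phi(z)-1$, up to an error that depends on neither (Theorem 1). The critical value is the ordinary Gaussian one, so the interval is close to the Wald interval whenever the two added terms are small. If the AMIP is computed at a fraction slightly above $\alpha$, the same center works across populations that differ by $\alpha$ in total variation. We also obtain a statement with no center in it: a widened two-sample $z$-test comparing a study with its replication has the correct size, up to the same error (Corollary 1).

It may seem that subsamples of one dataset can say nothing about an arbitrary estimator on other datasets. The link is that two datasets can share a subsample. Suppose that the interval were often above some number and also often below it. We construct one dataset of each kind, and a common subsample that both linear approximations place on their own side of that number. The estimator has only one value there, which is a contradiction. Most of the work lies in doing this without losing a constant factor in $z$.

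The result has three limits. First, it does not control bias. The center is a median of the estimator up to the added terms, and without assumptions no useful interval covers even a population mean (Bahadur and Savage, 1956). Corollary 2 gives conditions under which a median-unbiased estimator's true parameter is covered. Second, the worst linearization error may be hard to compute, although any upper bound can replace it. Third, we have not optimized constants, and the guarantee is not numerically informative at the sample sizes in BGM's applications.

Later work on data dropping has studied how to find influential sets or certify their absence (Moitra and Rohatgi, 2023; Rubinstein and Hopkins, 2025; Konrad and Kuschnig, 2026), and how small an estimator's sensitivity can be (Iverson et al., 2026). The error of the linear approximation was bounded by Giordano et al. (2019). We supply an inferential meaning for such certificates. Normal approximations for general statistics (Chen and Shao, 2007; Chatterjee, 2008) and bootstrap results beyond normality (Austern and Syrgkanis, 2020) involve population expectations of remainders or sensitivities. Population-level stability is in general hard to verify from data (Kim and Barber, 2023), and we do not need it. The HulC (Kuchibhotla et al., 2024) needs no conditions to cover a median, but it is the median of the estimator on a fraction of the sample, and the interval does not approach the Wald interval.

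The closest ideas come from concentration of measure. Bar-Joseph and Ben-Or (1998) showed that hiding $O(\sqrt{N\log N})$ inputs can force one outcome of any binary game. That is essentially our result with all scores equal to zero. Linder et al. (2025) use ranges over subsamples in a related way for privacy. Talagrand's (1995) convex distance inequality allows data-dependent scores, but it requires bounds on the effect of replacing observations by unseen values, and it does not give Gaussian quantiles. Our proof adapts the martingale proofs of Gaussian isoperimetry (Capitaine et al., 1997; Barthe and Maurey, 2000) and the sequential couplings of Marton (1996). The principle that small influences yield Gaussian bounds is familiar from Mossel et al. (2010). What is new, to our knowledge, is a bound with the exact Gaussian constant, for an arbitrary estimator, in which every estimator-specific quantity is observed.

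Section 2 defines the interval, states the results and treats regression. Section 3 proves the main theorem and shows that several of its features cannot be improved. Section 4 concludes, and the appendices contain the remaining proofs.

## 2 A proposed interval

Let $X=(X_1,\dots,X_N)$ have a product law $P=P_1\otimes\dots\otimes P_N$ on a product of Polish spaces. The factors may differ, and an observation may be an entire cluster. For $D\subseteq\{1,\dots,N\}$, write $x_{-D}$ for the dataset $x$ without the observations in $D$.

**Definition 1.** An *analysis* consists of an estimator and scores.

- The *estimator* $\phi(x_{-D})$ is a real-valued Borel function of $D$ and the retained observations. We write $\phi(x)$ when $D$ is empty.
- The *scores* $\psi_1(x),\dots,\psi_N(x)$ are real-valued Borel functions of the full dataset with $\sum_n\psi_n(x)=0$.

The *standard error* and the *linear approximation* are

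$$\hat s=\Big(\sum_n\psi_n^2\Big)^{1/2},\qquad \phi^{\rm lin}(D)=\phi(x)-\sum_{n\in D}\psi_n .$$

For a smooth function of a Z-estimator, BGM's influence scores sum to zero and $\hat s$ is the sandwich standard error. We do not require the scores to be derivatives, or to be accurate in any sense. Where an estimator is undefined, it may be given any fixed value.

**Definition 2.** For integers $r$ and $k$, the *AMIP* and the *linearization error* in each direction are

$$\Psi_r^\pm=\max_{|D|\le r}\ \pm\big(\phi^{\rm lin}(D)-\phi(x)\big),\qquad R_k^\pm=\max_{|D|\le k}\ \pm\big(\phi(x_{-D})-\phi^{\rm lin}(D)\big).$$

The *widened interval* $[L_z,U_z]$ has endpoints

$$L_z=\phi(x)-z\hat s-\Psi_r^--R_k^-,\qquad U_z=\phi(x)+z\hat s+\Psi_r^++R_k^+ .$$

A set $\mathcal P$ of product laws is *$\alpha$-close* if $N^{-1}\sum_n \mathrm{TV}(P_n,Q_n)\le\alpha$ for all $P,Q\in\mathcal P$. A single law is $0$-close. The numbers of dropped points depend on $\alpha$ and on a tuning parameter $\rho\in(0,1/2)$. With $\ell=\log(e/\rho)$, we require

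$$r\ \ge\ \alpha N+2\sqrt{\ell\alpha N}+\frac{14\ell}{\rho},\qquad k\ \ge\ r+2\rho N. \tag{2.1}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any analysis, any $\alpha$-close set $\mathcal P$ of product laws, and any $\rho,r,k$ satisfying (2.1). Put $\varepsilon=C\ell\sqrt\rho$. Then there is a nonrandom number $\theta^*$ such that, for all $P\in\mathcal P$ and all $z\ge\varepsilon$,*

$$P(L_z>\theta^*)\le\Phi(-z)+\varepsilon,\qquad P(U_z<\theta^*)\le\Phi(-z)+\varepsilon .$$

Two choices of $\rho$ illustrate the theorem.

- For a single population, take $\rho=N^{-1/3}$. Then one can use $r=O(N^{1/3}\log N)$ and $k=O(N^{2/3})$, with $\varepsilon=O(N^{-1/6}\log N)$.
- For a fixed $\alpha>0$, take $\rho=N^{-1/2}$. Then one can use $r$ and $k$ equal to $\alpha N+O(\sqrt N\log N)$, with $\varepsilon=O(N^{-1/4}\log N)$. Here $\Psi_r^\pm$ is BGM's AMIP at the fraction $\alpha+o(1)$.

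If the scores are zero, the interval is the exact range of the estimator over subsamples. That range can be far too wide. For the mean of unbounded data with finite variance, the range from dropping $\sqrt N$ points exceeds the standard error by a diverging factor. With nonzero scores, the effect of dropping $k$ points is charged only through its departure from linearity.

### 2.1 What is covered

The center $\theta^*$ depends on the analysis, the populations and the tuning, but not on $z$. Taking $z=\varepsilon$ shows that it is a median of $\phi(X)$ up to the widening and $\varepsilon$ standard errors, with a probability error of $\varepsilon$.

Because one center serves all of $\mathcal P$, findings that pass the widened test rarely contradict each other. If one study reports $L_z>0$ and a study of an $\alpha$-close population reports $U_z<0$, then the first interval missed $\theta^*$ if $\theta^*\le0$, and the second did otherwise. The contradiction therefore has probability at most $\Phi(-z)+\varepsilon$. We can also compare the estimates directly.

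**Corollary 1 (Replication).** *Let $X\sim P$ and $X'\sim Q$ be independent, with $\{P,Q\}$ an $\alpha$-close pair of product laws. Suppose that (2.1) holds with $2N$ in place of $N$. Use primes for quantities computed from $X'$. For any analysis and $z\ge\varepsilon$,*

$$\Pr\Big(\phi(X)-\phi(X')>z\sqrt{\hat s^2+\hat s'^2}+\Psi_r^-+R_k^-+\Psi_r'^++R_k'^+\Big)\le\Phi(-z)+\varepsilon .$$

When the widening is small with high probability, the ordinary interval covers any median of the estimator. No central limit theorem is assumed.

**Corollary 2 (Unwidened intervals).** *Consider a sequence of analyses and product laws, with $\rho\to0$ and (2.1) holding for $\alpha=0$. Suppose that there are constants $c_N>0$ such that $\hat s/c_N$ and $c_N/\hat s$ are bounded in probability, and $\Psi_r^\pm+R_k^\pm=o_P(c_N)$. Let $\theta_N$ be numbers such that $P(\phi(X)\le\theta_N)$ and $P(\phi(X)\ge\theta_N)$ are both at least $1/2-o(1)$. Then, for every $z>0$,*

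$$\liminf_N P\big(|\phi(X)-\theta_N|\le z\hat s\big)\ge 2\Phi(z)-1 .$$

Both corollaries are proved in Appendix B.

### 2.2 On OLS and IV regression

Let observation $n$ consist of a response $y_n$, regressors $\xi_n\in\mathbb R^d$ and instruments $q_n\in\mathbb R^d$. OLS is the case $q_n=\xi_n$. Put $S=\sum_nq_n\xi_n^\top$ and $\hat\beta=S^{-1}\sum_nq_ny_n$, and let $\phi=a^\top\hat\beta$ for a fixed unit vector $a$. Define

$$e_n=y_n-\xi_n^\top\hat\beta,\qquad b_n=a^\top S^{-1}q_n,\qquad H_{nm}=\xi_n^\top S^{-1}q_m .$$

The influence scores are $\psi_n=b_ne_n$. Let $\mu=\max_n\max_{|D|\le k}\sum_{m\in D}|H_{nm}|$, which can be found by sorting.

**Proposition 1.** *If $S$ is invertible and $\mu<1$, then*

$$R_k^\pm\le\bar R_k:=\frac{\mu}{1-\mu}\,\max_n|e_n|\,\max_{|D|\le k}\sum_{n\in D}|b_n| .$$

Set $\bar R_k=\infty$ in all other cases. Using $\bar R_k$ in Definition 2 gives an interval that is computable in polynomial time. It satisfies Theorem 1 under arbitrary heteroskedasticity, tails, misspecification, dimension and instrument strength, although it may be infinite. In regular problems it costs nothing asymptotically.

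**Proposition 2.** *Consider OLS with i.i.d. data, $\mathbb E\xi\xi^\top=I$, and $y=\xi^\top\beta+\epsilon$ with $\mathbb E\xi\epsilon=0$. Suppose that $\epsilon$ and all unit projections of $\xi$ are sub-Gaussian with a constant free of $N$, and that $\mathbb E(a^\top\xi)^2\epsilon^2$ is bounded away from zero. Let $d\le N^{1-\gamma}$ for a fixed $\gamma\in(0,1]$. Take $\alpha=0$, $\rho=N^{-1/2+\gamma/8}$, and the smallest $r,k$ allowed by (2.1). Then $\Psi_r^\pm+\bar R_k=o_P(\hat s)$, and Corollary 2 applies with $c_N=N^{-1/2}$.*

The proofs are in Appendix C.

## 3 Underlying theory and interpretation

Let $d_H$ denote Hamming distance, the number of positions at which two datasets differ. For $s\ge0$ define

$$G_s(p)=\Phi\big(\Phi^{-1}(p)+s\big).$$

This function is increasing and concave on $[0,1]$, with $G_s(0)=0$ and $G_s(1)=1$. Hence it is subadditive, and $G_s(tp)\ge tG_s(p)$ for $t\in[0,1]$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of two unit-variance normals, gives $G_s(p)\le e^{s^2/2}\sqrt p$.

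We use Bernstein's inequality in its one-sided form (Boucheron et al., 2013, Theorem 2.10). If $V_n\le b$ are independent and $\sum_n\mathbb EV_n^2\le v$, then

$$\Pr\Big(\sum_n(V_n-\mathbb EV_n)>\sqrt{2vt}+bt/3\Big)\le e^{-t}. \tag{3.1}$$

### 3.1 Steering a sample toward a set

For Gaussian data, a shift of length $s$ can raise the probability of a half-space from $p$ to $G_s(p)$. The next lemma achieves nearly this gain for any set in any product space. It tilts each observation slightly, given the earlier ones, and it counts a dataset as a success if it comes close to the set.

**Lemma 1.** *There are absolute constants $c_0\in(0,1)$ and $C_1$ with the following property. Let $P$ be a product law, and let $A$ be a nonempty Borel set with $d_H(\cdot,A)$ Borel. Let $\ell\ge1$ and $\rho>0$ satisfy $\ell\rho\le c_0$, and let $0\le s\le\sqrt\ell$. Then there are Borel functions $u_n(x_1,\dots,x_n)$ such that:*

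1. *$|u_n|\le\rho$ and $\int u_n\,dP_n(x_n)=0$;*
2. *$\sum_n\int u_n^2\,dP_n(x_n)\le s^2$ along every sequence $x$;*
3. *the law $\tilde P$ with density $\prod_n(1+u_n)$ relative to $P$ satisfies*

$$\tilde P\big(d_H(X,A)\le6\ell/\rho\big)\ \ge\ G_s(P(A))-e^{-\ell/2}-C_1\ell^{3/2}\rho .$$

The proof is in Appendix A.

### 3.2 Two datasets with a common subsample

The following inequality is the core of the paper. It says that the interval cannot fall on each side of a number too often.

**Proposition 3.** *There is an absolute constant $C_0\ge1$ such that the following holds in the setting of Theorem 1, with $\eta=C_0\ell\sqrt\rho$. For all $P,Q\in\mathcal P$, $\theta\in\mathbb R$ and $s,s'\in[0,\sqrt\ell]$,*

$$G_s\big(P(L_{s+\eta}>\theta)\big)+G_{s'}\big(Q(U_{s'+\eta}<\theta)\big)\le1+\eta .$$

*Proof.* Take $C_0\ge\max(5,1/c_0)$. If $\ell\rho>c_0$, then $\eta\ge1$ and there is nothing to prove. So assume $\ell\rho\le c_0$. Note that $e^{-\ell/2}\le\sqrt\rho$ and $\ell^{3/2}\rho\le\ell\sqrt\rho$. All $O(\cdot)$ constants below are absolute.

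By inner regularity, it suffices to bound $G_s(P(A))+G_{s'}(Q(B))$ for nonempty compact sets $A\subseteq\{L_{s+\eta}>\theta\}$ and $B\subseteq\{U_{s'+\eta}<\theta\}$. Hamming distances to compact sets are Borel. Events defined below by the existence of a dataset are projections of Borel sets, and so are universally measurable.

*Step 1: Reduction to one population.* Couple each $P_n$ and $Q_n$ maximally, independently over $n$. By (3.1), the number of disagreements exceeds

$$j=\alpha N+2\sqrt{\ell\alpha N}+\ell$$

with probability at most $e^{-2\ell}$. So $B^\circ=\{x:d_H(x,B)\le j\}$ has $P(B^\circ)\ge Q(B)-e^{-2\ell}$. The properties of $G_{s'}$ give

$$G_{s'}(P(B^\circ))\ge G_{s'}(Q(B))-e^{-\ell/2}.$$

Apply Lemma 1 under $P$ to $(A,s)$ and to $(B^\circ,s')$. Call the resulting tilts $u_n$ and $u_n'$.

*Step 2: A coupling.* We generate datasets $X,X'$ and a set $D$ one position at a time. At position $n$:

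- With probability $1-\rho$, draw one value from $P_n$ and assign it to both $X_n$ and $X_n'$.
- With probability $\rho$, put $n$ in $D$. Draw $X_n$ from $(1+u_n/\rho)P_n$ and, independently, $X_n'$ from $(1+u_n'/\rho)P_n$.

Here $u_n$ uses the earlier values of $X$, and $u'_n$ those of $X'$. These are probability laws by part 1 of the lemma. The two datasets agree outside $D$, and $|D|$ is binomial with parameters $N$ and $\rho$.

The law of $(X_n,1\{n\in D\})$ given the whole past depends only on $X_1,\dots,X_{n-1}$. Hence the density of $(X,D)$ relative to $P$ and counting measure is

$$\prod_{n\notin D}(1-\rho)\prod_{n\in D}(\rho+u_n).$$

It follows that $X\sim\tilde P$. It also follows that, *given all of $X$*, the events $\{n\in D\}$ are independent, with probabilities $\pi_n=(\rho+u_n)/(1+u_n)$. Since $\pi_n-\rho=(1-\rho)u_n/(1+u_n)$,

$$|\pi_n-\rho|\le|u_n|,\qquad \pi_n\le2\rho. \tag{3.2}$$

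The same statements hold for $X'$ with $u'_n$.

*Step 3: The size of the tilt.* Let $W=\sum_nu_n(X_1,\dots,X_n)^2$. Under $\tilde P$, the conditional means of its terms given the past sum to at most $(1+\rho)s^2$. The martingale obtained by subtracting those means has variance at most $\mathbb E\sum_nu_n^4\le2\rho^2s^2$. By Chebyshev's inequality, $W\le(1+\rho)s^2+s\sqrt\rho$ with probability at least $1-2\rho$. (If $s=0$, then $W=0$ almost surely.) On that event,

$$\sqrt W\le s+\rho s+\sqrt\rho\le s+2\sqrt{\ell\rho}. \tag{3.3}$$

*Step 4: The predicted effect of dropping $D$.* Condition on a value of $X$ that satisfies (3.3) and $d_H(X,A)\le6\ell/\rho$. Choose $x\in A$ within that distance of $X$. Evaluate $\psi_n$ and $\hat s$ at $x$, and put

$$M(x)=\{n:\psi_n>\sqrt\rho\,\hat s\},\qquad\text{so that}\quad |M(x)|\le1/\rho .$$

The scores in $M(x)$ are positive and all the scores sum to zero. By (3.2) and Cauchy–Schwarz,

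$$\sum_{n\notin M(x)}\psi_n\pi_n\ \le\ \sum_n\psi_n\pi_n\ =\ \sum_n\psi_n(\pi_n-\rho)\ \le\ \hat s\sqrt W .$$

The variables $\psi_n1\{n\in D\}$ for $n\notin M(x)$ are conditionally independent and at most $\sqrt\rho\,\hat s$. Their second moments sum to at most $2\rho\hat s^2$. By (3.1) and (3.3), with conditional probability at least $1-e^{-\ell}$,

$$\sum_{n\in D\setminus M(x)}\psi_n(x)\ \le\ \big(s+4\sqrt{\ell\rho}+\ell\sqrt\rho/3\big)\hat s(x)\ \le\ (s+\eta)\,\hat s(x). \tag{3.4}$$

Let $\mathcal E$ be the event that some $x\in A$ within distance $6\ell/\rho$ of $X$ has $\sum_{D\setminus M(x)}\psi_n(x)\le(s+\eta)\hat s(x)$. With Lemma 1 we have shown

$$\Pr(\mathcal E)\ge G_s(P(A))-O(\ell\sqrt\rho).$$

Define $\mathcal E'$ in the same way for $X'$, using $s'$, the scores $-\psi_n$, and a dataset $x'\in B$ within distance $6\ell/\rho+j$ of $X'$. The same argument and Step 1 give

$$\Pr(\mathcal E')\ge G_{s'}(Q(B))-O(\ell\sqrt\rho).$$

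*Step 5: The contradiction.* Let $\mathcal F$ be the event $|D|\le2\rho N$ if $r<N$, and the sure event otherwise. When $r<N$, condition (2.1) gives $\rho N\ge14\ell$. A Chernoff bound then gives $\Pr(\mathcal F^c)\le e^{-\rho N/3}\le e^{-\ell}$.

Suppose that $\mathcal E$, $\mathcal E'$ and $\mathcal F$ all occur, with witnesses $x$ and $x'$. Let $J$ be the set of positions where $x$ differs from $X$ or $x'$ differs from $X'$. By (2.1),

$$|J|\le12\ell/\rho+j\le r-1/\rho .$$

Put $D^*=D\cup J$. Then $|D^*|\le k$ and $x_{-D^*}=x'_{-D^*}$.

The set $D^*$ consists of $D\setminus M(x)$ and at most $r$ further points, all in $M(x)\cup J$. Hence $\sum_{n\in D^*}\psi_n(x)\le(s+\eta)\hat s(x)+\Psi_r^-(x)$, and so

$$\phi(x_{-D^*})\ \ge\ \phi(x)-\sum_{n\in D^*}\psi_n(x)-R_k^-(x)\ \ge\ L_{s+\eta}(x)\ >\ \theta .$$

Symmetrically, $\phi(x'_{-D^*})\le U_{s'+\eta}(x')<\theta$. The two subsamples are identical, so this is impossible.

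Therefore $\Pr(\mathcal E)+\Pr(\mathcal E')\le1+e^{-\ell}$. The $O(\cdot)$ constants above do not depend on $C_0$, so taking $C_0$ large completes the proof. $\square$

The proof shows why deletion is the right perturbation. The uniform part of the drop has no predicted effect on average, because the scores sum to zero. It makes room for the probabilities $\pi_n$ to move both up and down, which lets Cauchy–Schwarz give the exact constant. The AMIP pays for the few observations that small tilts cannot handle.

### 3.3 Existence of the center

*Proof of Theorem 1.* Put $\varepsilon=3\eta$. We may assume $\varepsilon<1$.

Suppose that $P(L_z>\theta)>\Phi(-z)+\varepsilon$ for some $z\ge\varepsilon$. Let $s=\min(z-\eta,\sqrt\ell)$. Then $L_{s+\eta}\ge L_z$ and $\Phi(-s)\le\Phi(-z)+2\eta$, so $P(L_{s+\eta}>\theta)>\Phi(-s)+\eta$. The concave function $G_s$ equals $1/2$ at $\Phi(-s)$ and equals $1$ at $1$. Thus

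$$G_s\big(P(L_{s+\eta}>\theta)\big)>(1+\eta)/2 .$$

The same reasoning applies to upper endpoints. By Proposition 3, there are no $\theta$, $P,Q\in\mathcal P$ and $z,z'\ge\varepsilon$ for which both

$$P(L_z>\theta)>\Phi(-z)+\varepsilon\quad\text{and}\quad Q(U_{z'}<\theta)>\Phi(-z')+\varepsilon. \tag{3.5}$$

Define

$$\underline\theta(P,z)=\inf\{\theta:P(L_z>\theta)\le\Phi(-z)+\varepsilon\},$$
$$\overline\theta(Q,z')=\sup\{\theta:Q(U_{z'}<\theta)\le\Phi(-z')+\varepsilon\}.$$

If $\overline\theta(Q,z')<\underline\theta(P,z)$, any number between them satisfies (3.5). Hence $\sup\underline\theta\le\inf\overline\theta$, where both extrema run over $\mathcal P$ and all critical values of at least $\varepsilon$. Since $\varepsilon<1$, both $\underline\theta$ and $\overline\theta$ are finite for large critical values, so both extrema are finite.

Choose $\theta^*$ between them. The map $\theta\mapsto P(L_z>\theta)$ is nonincreasing and right-continuous, and $\theta\mapsto P(U_z<\theta)$ is nondecreasing and left-continuous. So $\theta^*$ satisfies both inequalities of the theorem. $\square$

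### 3.4 Can the requirements be relaxed?

Condition (2.1) asks for $r\ge\alpha N$ and, when $\alpha=0$, for $rk$ to be at least of order $\ell N$. For the interval of Definition 2, the first requirement is sharp to first order and the second is sharp up to the logarithm. Moreover, the center cannot be replaced by the exact median.

**Proposition 4.** *Fix $z>0$ and let $N\to\infty$. Each of the following examples has i.i.d. observations.*

*(a) Let $\alpha\to0$, $\alpha\sqrt N\to\infty$, $k=O(\alpha N)$ and $r\le(1-\delta)\alpha N$ for a fixed $\delta>0$. For the sample mean, there are two $\alpha$-close populations with $\Pr(L_z>0)\to1$ under one and $\Pr(U_z<0)\to1$ under the other.*

*(b) Let $1\le r=o(k)$ and $rk=o(N)$. There are an analysis and a single population for which every nonrandom number is missed on one side with probability at least $\Phi(-z/2)-o(1)$.*

*(c) For any $r,k$, there are an analysis and a population for which the interval misses the median of $\phi(X)$ with probability at least $e^{-1}-o(1)$.*

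*Proof.* (a) Take observations in $\{-1,1\}$ with mean $\alpha$ or $-\alpha$, and scores $(x_n-\bar x)/N$. Then $\hat s\le N^{-1/2}$, $\Psi_r^\pm\le(1+|\bar x|)r/N$ and $R_k^\pm=O(\alpha^2)$. Under the first population, $L_z\ge\delta\alpha-o_P(\alpha)$. The second population is symmetric.

(b) Put $\lambda=rN/k$. Then $\lambda\to\infty$, $\lambda=o(N)$ and $r=k\lambda/N=o(\sqrt\lambda)$. Let the observations be Bernoulli with mean $\lambda/N$ and total $T$. With $t=\lambda-z\sqrt\lambda/2$, define

$$\phi(x_{-D})=\Big(\sum_{n\notin D}x_n-t\Big)_+,\qquad \psi_n=(x_n-T/N)\,1\{T>t\}.$$

If $T\le t$, then $U_z=0$, and this event has probability tending to $\Phi(-z/2)$. If $T>t$, then $\hat s\le\sqrt T$, $\Psi_r^-\le r$ and $R_k^-\le kT/N$. In that case

$$L_z\ge T-\lambda-z\sqrt\lambda/2-o_P(\sqrt\lambda).$$

So $L_z>0$ with probability at least $\Phi(-z/2)-o(1)$. A positive number is missed on the first event, and any other number on the second.

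(c) Let the observations be Bernoulli with mean $1/N$. Let $\phi$ indicate that some retained observation equals one, and take zero scores. The median of $\phi(X)$ is $1$. With probability tending to $e^{-1}$, all observations are zero and the interval is $\{0\}$. $\square$

## 4 Conclusion

BGM introduced data dropping as a check that is separate from sampling uncertainty. We have shown that, for independent observations, it also supplies what is needed to trust a measure of sampling uncertainty. The standard error, the AMIP and the observed error of the linear approximation together bound the variation of any estimator around a fixed center, with Gaussian quantiles up to a universal error. Increasing the dropped fraction by about $\alpha$ extends the bound to populations that differ by $\alpha$, which is the kind of extrapolation that motivated the metric.

Two practical problems remain. One is to find constants small enough for samples of ordinary size. The other is to bound the linearization error efficiently for estimators more complex than regression. Any such bound yields an interval satisfying Theorem 1, with no further probabilistic analysis.

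## Appendix A Proof of Lemma 1

Put $c=\sqrt\ell\ge1$ and $h=\rho/(2c)$, so that $c^3h\le c_0/2$. All $O(\cdot)$ constants are absolute, and $c_0$ will be chosen small.

*Construction.* Let

$$F(x)=\max\{c-h\,d_H(x,A),\,-2c\}.$$

Define $Z_n(x_1,\dots,x_n)\in[-2c,c]$ by

$$\Phi(Z_n)=\int\Phi(F)\,dP_{n+1}\cdots dP_N .$$

Changing $x_n$ changes $F$ by at most $h$. Since $\Phi(F+h)=G_h(\Phi(F))$ and $G_h$ is concave, Jensen's inequality shows that it also changes $Z_n$ by at most $h$. As $\Phi(Z_{n-1})$ is an average of $\Phi(Z_n)$ over $x_n$, we have $|Z_n-Z_{n-1}|\le h$.

Define

$$g_n=\frac{\Phi(Z_n)-\Phi(Z_{n-1})}{\Phi'(Z_{n-1})}=\int_0^{Z_n-Z_{n-1}}e^{-Z_{n-1}t-t^2/2}\,dt,\qquad v_n=\int g_n^2\,dP_n .$$

For small $c_0$, the exponential lies in $[1/2,2]$. Thus $|g_n|\le2h$, $v_n\le4h^2<1$ and $|Z_n-Z_{n-1}|\le2|g_n|$. Also $\int g_n\,dP_n=0$. Set

$$s_0=s,\qquad s_n=s_{n-1}\sqrt{1-v_n},\qquad u_n=s_{n-1}g_n .$$

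Both $v_n$ and $s_n$ depend only on $x_1,\dots,x_{n-1}$. Part 1 holds because $|u_n|\le2ch=\rho$. Part 2 holds because $\sum_ns_{n-1}^2v_n=s^2-s_N^2$.

*One step.* Let $Y_n=Z_n+s_n\in[-2c,2c]$. Fix the first $n-1$ observations. Abbreviate $Z=Z_{n-1}$, $\sigma=s_{n-1}$, $Y=Y_{n-1}$, $g=g_n$, $v=v_n$ and $\kappa=Y_n-Y_{n-1}$.

Expanding the integral that defines $g$, and inverting, gives $Z_n-Z=g+Zg^2/2+O(c^2|g|^3)$. Also $s_n-\sigma=-\sigma v/2+O(cv^2)$. Therefore

$$\kappa=g+\tfrac12Zg^2-\tfrac12\sigma v+O(c^2|g|^3+cv^2).$$

In particular, $|\kappa|=O(h)$ and $\kappa^2=g^2+O(ch(g^2+v))$.

Let $\tilde{\mathbb E}$ denote integration over $x_n$ against $(1+\sigma g)P_n$. Then $\tilde{\mathbb E}g=\sigma v$ and $\tilde{\mathbb E}g^2=v+O(chv)$. Using $Y=Z+\sigma$, we obtain

$$\tilde{\mathbb E}\kappa=\tfrac12Yv+O(c^2hv),\qquad \tilde{\mathbb E}\kappa^2=v+O(chv),\qquad \tilde{\mathbb E}|\kappa|^3=O(hv). \tag{A.1}$$

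*Summing the steps.* By (A.1), for small $c_0$,

$$\tilde{\mathbb E}\,Y_n^2-Y^2=(Y^2+1)v+O(c^3hv)\ge v/2 .$$

Since $Y_N^2\le4c^2$, summing over $n$ gives $\mathbb E_{\tilde P}\sum_nv_n\le8c^2$.

The first three derivatives of $\Phi$ are bounded, and $y\Phi'(y)+\Phi''(y)=0$. Taylor's theorem and (A.1) therefore give

$$\tilde{\mathbb E}\,\Phi(Y_n)-\Phi(Y)=\tfrac v2\big(Y\Phi'(Y)+\Phi''(Y)\big)+O(c^2hv)=O(c^2hv).$$

Summing again,

$$\mathbb E_{\tilde P}\,\Phi(Y_N)\ \ge\ \Phi(Y_0)-O(c^4h)\ =\ G_s\big(\mathbb E_P\Phi(F)\big)-O(\ell^{3/2}\rho). \tag{A.2}$$

*The two endpoints.* On $A$ we have $F=c$. So

$$G_s(\mathbb E_P\Phi(F))\ge G_s\big(\Phi(c)P(A)\big)\ge G_s(P(A))-\Phi(-c).$$

If $d_H(x,A)>3c/h=6\ell/\rho$, then $F=-2c$ and $Y_N=F+s_N\le-c$. So

$$\mathbb E_{\tilde P}\,\Phi(Y_N)\le\tilde P\big(d_H(X,A)\le6\ell/\rho\big)+\Phi(-c).$$

Combining these two bounds with (A.2) and $2\Phi(-c)\le e^{-\ell/2}$ proves part 3. $\square$

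## Appendix B Proofs of the corollaries

*Proof of Corollary 1.* Treat $(X,X')$ as one sample of size $2N$. Use the difference of the two estimates as the estimator, with scores $(\psi(x),-\psi(x'))$. The pair $\{P\otimes Q,\ Q\otimes P\}$ is $\alpha$-close, so Theorem 1 gives a center $\theta^*$ for it. The pooled endpoints satisfy $L_z(x,x')=-U_z(x',x)$.

If $\theta^*\le0$, then $(P\otimes Q)(L_z>0)\le\Phi(-z)+\varepsilon$ directly. If $\theta^*>0$, then

$$(P\otimes Q)(L_z>0)=(Q\otimes P)(U_z<0)\le(Q\otimes P)(U_z<\theta^*)\le\Phi(-z)+\varepsilon .$$

The pooled standard error is $(\hat s^2+\hat s'^2)^{1/2}$. The pooled downward AMIP and linearization error are at most $\Psi_r^-+\Psi_r'^+$ and $R_k^-+R_k'^+$. So the event in the corollary implies $L_z>0$. $\square$

*Proof of Corollary 2.* Here $\eta\to0$ and $\ell\to\infty$. Since $U_\eta-\phi(X)=o_P(c_N)$, there are numbers $\delta_N\to0$ such that $\theta_N'=\theta_N+\delta_Nc_N$ satisfies $P(U_\eta<\theta_N')\ge1/2-o(1)$.

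Fix $s\in(0,z)$ and apply Proposition 3 with $s'=0$. This gives $G_s(P(L_{s+\eta}>\theta_N'))\le1/2+o(1)$, and hence

$$P(L_{s+\eta}>\theta_N')\le\Phi(-s)+o(1).$$

On the event $\phi(X)-\theta_N>z\hat s$, we have $L_{s+\eta}-\theta_N'\ge(z-s)\hat s-o_P(c_N)$. The right side is positive with probability tending to one. Letting $s\uparrow z$ bounds the limiting probability of this event by $\Phi(-z)$. The other tail is symmetric. $\square$

## Appendix C Regression proofs

*Proof of Proposition 1.* Let $\Xi_D$ and $\mathbf Q_D$ be the matrices with rows $\xi_n^\top$ and $q_n^\top$ for $n\in D$, where $|D|\le k$. The matrix $H_{DD}=\Xi_DS^{-1}\mathbf Q_D^\top$ has absolute row sums at most $\mu<1$. So $I-H_{DD}$ is invertible, and hence so is $S-\mathbf Q_D^\top\Xi_D$. The estimating equations give

$$\hat\beta_{-D}-\hat\beta=-(S-\mathbf Q_D^\top\Xi_D)^{-1}\mathbf Q_D^\top e_D=-S^{-1}\mathbf Q_D^\top(I-H_{DD})^{-1}e_D .$$

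Therefore

$$\phi(x_{-D})-\phi^{\rm lin}(D)=-b_D^\top\big[(I-H_{DD})^{-1}-I\big]e_D .$$

By the Neumann series, the matrix in brackets has absolute row sums at most $\mu/(1-\mu)$. The bound follows. $\square$

*Proof of Proposition 2.* Write $\lesssim$ for a bound that holds up to constants and powers of $\log N$, uniformly in the indices, with probability tending to one. Let $S_{-n}$ and $\hat\beta_{-n}$ omit observation $n$.

For $N$ independent isotropic sub-Gaussian vectors, $\|S/N-I\|=O(\sqrt{d/N}+t/\sqrt N)$ with probability at least $1-2e^{-t^2}$, provided that this bound is at most one (Vershynin, 2012, Theorem 5.39). A union bound gives $\|S/N-I\|\lesssim\sqrt{d/N}$ and $\|S_{-n}^{-1}\|\lesssim1/N$. Also $\|\xi_n\|\lesssim\sqrt d$ and $|\epsilon_n|\lesssim1$.

By the Sherman–Morrison formula, $S^{-1}\xi_n$ is $S_{-n}^{-1}\xi_n$ times a number in $(0,1]$. Since $\xi_n$ is sub-Gaussian and independent of the other observations,

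$$|b_n|\lesssim1/N,\qquad H_{nn}\lesssim d/N,\qquad |H_{nm}|\lesssim\sqrt d/N\quad(m\ne n).$$

Next, $\|\hat\beta_{-n}-\beta\|\le\|S_{-n}^{-1}\|^{1/2}(\sum_m\epsilon_m^2)^{1/2}\lesssim1$. Using independence again,

$$|e_n|\le|y_n-\xi_n^\top\hat\beta_{-n}|\le|\epsilon_n|+|\xi_n^\top(\hat\beta_{-n}-\beta)|\lesssim1 .$$

We have $r\lesssim N^{1/2-\gamma/8}$ and $k\lesssim N^{1/2+\gamma/8}$. Hence

$$\Psi_r^\pm\lesssim \frac rN\lesssim N^{-1/2-\gamma/8},\qquad \mu\lesssim\frac{d+k\sqrt d}{N}\lesssim N^{-3\gamma/8},\qquad \bar R_k\lesssim\frac{\mu k}{N}\lesssim N^{-1/2-\gamma/4}.$$

It remains to find the order of $\hat s$. The covariance bound gives $\sum_n(b_n-a^\top\xi_n/N)^2\lesssim d/N^2$. Since $\mathbb E\|\sum_n\xi_n\epsilon_n\|^2=O(Nd)$, Markov's inequality gives

$$\sum_n(e_n-\epsilon_n)^2=\Big(\sum_n\xi_n\epsilon_n\Big)^{\!\top}S^{-1}\Big(\sum_n\xi_n\epsilon_n\Big)\lesssim d .$$

Now write

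$$\psi_n-a^\top\xi_n\epsilon_n/N=(b_n-a^\top\xi_n/N)\,e_n+(a^\top\xi_n/N)(e_n-\epsilon_n).$$

The Euclidean norm of this vector is $\lesssim\sqrt d/N$, which is $o_P(N^{-1/2})$. By Chebyshev's inequality, $N\hat s^2-\mathbb E(a^\top\xi)^2\epsilon^2\to0$ in probability. That expectation is bounded above and away from zero, which completes the proof. $\square$
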